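\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pr}{\mathop{\mathrm{pr}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}

\title[The co-sufficient Rayleigh test with estimated variance]{An invariance argument for the co-sufficient Rayleigh test with estimated variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Battey, Garc\'ia Rasines and Tang (2025) assess a Gaussian regression model by applying the Rayleigh test to $k$ randomised replicates of the outcome. Their main theorem asserts that estimating the error variance by refitted cross-validation has a negligible effect on the null distribution. As stated, the theorem is false. If the estimator uses a fraction $\gamma$ of the observations, the asserted approximation holds only for $\gamma=1/2$. For that case the present paper gives a short proof, with a stronger conclusion and no restriction on $k$. After an explicit adjustment of the estimator, the same proof covers every $0<\gamma<1$. The Rayleigh statistic is never expanded in this proof: by rotational invariance, its distribution depends on the data only through the studentised residual sum of squares. A separate calculation gives the limit law of the unadjusted statistic for all $0<\gamma\leq 1$.

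\medskip

\emph{Some key words}: Ancillarity; Confidence set of models; Half-sample method; Invariance; Randomisation; Total variation.
\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

A confidence set of models, in the sense of Cox and Battey (2017), lists the sparse regressions that the data fail to reject. When the candidate variables have been screened on the same data, a test against the screened model rejects too often. Battey, Garc\'ia Rasines and Tang (2025), henceforth BRT, therefore use a test that names no alternative. They add noise to the $n$-vector of outcomes to make $k$ independent replicates, and ask whether the residual directions of these are uniform on a sphere.

The noise has to be scaled by the error standard deviation $\sigma$. Let $R_n$ be the standardised Rayleigh statistic when $\sigma$ is known, and $\hat R_n$ its counterpart based on the modified refitted cross-validation estimator, which has $\nu\asymp n$ degrees of freedom. Theorem 5.1 of BRT asserts that, under the null model,
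\begin{equation}\label{eqClaim}
\hat R_n \stackrel{d}{=} R_n+O_p\bigl(\max\{k\nu^{-3/2},\,n^{-1/2}\}\bigr),
\end{equation}
and hence that $\hat R_n\rightarrow_d N(0,1)$ for $k\lesssim n^{1/2}$. We read \eqref{eqClaim} in the usual way: the two statistics have versions on one probability space whose difference is of the stated order. The estimator is defined by BRT on the whole sample, and they recommend computing it from a fraction $\gamma=0.6$.

The theorem cannot be proved in this form, because \eqref{eqClaim} fails for both $\gamma=1$ and $\gamma=0.6$. For example, with $\gamma=1$ and $k\rightarrow\infty$, $\hat R_n$ tends to zero in probability while $R_n$ is asymptotically standard normal. A smaller point is that a standard normal limit, even for $R_n$, requires $k\rightarrow\infty$.

The approximation \eqref{eqClaim} is true for $\gamma=1/2$, and for a simple reason. The added noise is spherically symmetric, so the distribution of the test statistic is governed by one number, the residual sum of squares divided by the working variance. When half the sample supplies that variance, the standardised ratio has the same limit law as when $\sigma$ is known. Sections \ref{secCalc} and \ref{secMain} turn these two observations into a proof, and \S\ref{secOther} treats the other fractions.

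\section{Related literature and summary of contributions}

\subsection{Randomisation and the Rayleigh test}

The replicates of BRT extend the two-fold randomisation of Rasines and Young (2023), and their variance estimator adapts that of Fan \emph{et al.}~(2012). Battey and Reid (2026) use the same replicates within a wider account of model assessment. Neufeld \emph{et al.}~(2024) showed that an incorrect variance makes such replicates correlated, and Hivert \emph{et al.}~(2024) studied the effect on tests after clustering.

Paindaveine and Verdebout (2016, Theorem 2.1) proved that the standardised Rayleigh statistic of independent uniform directions is asymptotically standard normal whenever their number and their dimension both diverge. Its exact variance, $1-1/k$ in our notation, is recorded by Cutting \emph{et al.}~(2017). We know of no treatment of \eqref{eqClaim} other than that of BRT.

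\subsection{The half-sample device}

Substituting an estimator into a statistic generally changes the limiting variance (Pierce, 1982; Randles, 1982). For goodness-of-fit tests based on the empirical distribution function, the change disappears if the parameters are estimated efficiently from half of the sample. This device goes back to Rao (1972) and Durbin (1973); see Stephens (1978). The role of $\gamma=1/2$ below is an instance of the same cancellation, and no novelty is claimed for the principle. The tools used, namely reduction by invariance, Fourier inversion and maximal coupling, are also classical.

\subsection{Summary of contributions}

Theorem \ref{thmMain} proves \eqref{eqClaim} for $\gamma=1/2$ and every $k$, with a remainder that is exactly zero with probability tending to one. It does the same for any $\gamma<1$ after an adjustment of the estimator. The argument of BRT passes through an oracle estimator, expansions of Student $t$ variables, and bounds on inner products and lengths. Here these are replaced by one rotation and a limit theorem for a scalar. Theorem \ref{thmOther}, on which that proof does not depend, shows that the unadjusted statistic satisfies \eqref{eqClaim} for no other $\gamma$. No result of BRT is assumed.

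\section{Model assessment by randomisation}\label{secSetting}

\subsection{The test statistics}

Let $Y=\mu+\sigma\varepsilon$ with $\varepsilon\sim N(0,I_n)$. The mean $\mu$ is a linear combination of the columns, indexed by $\mathcal{E}^*$, of a fixed $n\times p$ matrix $X$. The model under test is a fixed subspace $\mathcal{X}$ of dimension $d_\theta$. Put $m=n-d_\theta$, and let the columns of the $n\times m$ matrix $U$ be an orthonormal basis of $\mathcal{X}^\perp$.

For $k\geq2$, let $L$ be an $n\times(k-1)$ matrix of independent standard normal variables, independent of the data. Let $C$ be the $(k-1)\times k$ matrix whose $j$th row consists of $j-1$ zeros, then $a_j$, then $k-j$ copies of $-b_j$, where
\[
b_j^2=\frac{k}{(k-j)(k-j+1)},\qquad a_j=(k-j)b_j>0.
\]
Since $1+\sum_{l<j}b_l^2=k/(k-j+1)=a_jb_j=k-a_j^2$, these numbers solve the recursion (5.3) of BRT. Placing a row of ones above $C$ and dividing by $k^{1/2}$ gives an orthogonal matrix $\Omega$ of Helmert type.

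For a working standard deviation $s>0$, the replicates are $Y+sLC_i$, where $C_i$ is the $i$th column of $C$. Their residual directions and Rayleigh statistic are
\[
Q_i(s)=\frac{U^\T(Y+sLC_i)}{\|U^\T(Y+sLC_i)\|},\qquad
R_n(s)=\frac{\sqrt{2m}}{k}\sum_{i<j}\langle Q_i(s),Q_j(s)\rangle .
\]
We also need the standardised residual sum of squares
\[
H_n(s)=\frac{\|U^\T Y\|^2/s^2-m}{\sqrt{2m}},
\]
which is equivalent to the statistic of the ancillary test in BRT.

\subsection{The variance estimator}

Divide the first $N$ observations into halves $(Y_{(j)},X_{(j)})$, $j=1,2$, where $N/n\rightarrow\gamma\in(0,1]$. A screening rule selects a set of variables from each half. Any randomisation within the rule is independent of $(Y,L)$. Let $P_j$ be the orthogonal projection onto the span of the $e_j$ columns of $X_{(j)}$ that were selected from the \emph{other} half. The estimator of BRT is
\[
\hat\sigma^2=\frac{\|(I-P_1)Y_{(1)}\|^2+\|(I-P_2)Y_{(2)}\|^2}{\nu},\qquad \nu=N-e_1-e_2 .
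\]
Write $R_n,H_n$ for the statistics at $s=\sigma$, and $\hat R_n,\hat H_n$ for those at $s=\hat\sigma$. The conditions are:
\begin{itemize}
\item[(C1)] $e_1$ and $e_2$ are non-random, $e_1+e_2=o(n)$, and $P_j$ has rank $e_j$;
\item[(C2)] both selected sets contain $\mathcal{E}^*$ with probability tending to one;
\item[(C3)] $\mu\in\mathcal{X}$ and $d_\theta=o(n)$.
\end{itemize}
Conditions (C1) and (C2) follow from those of BRT, who require in addition that the failure probability in (C2) be $O(n^{-1/2})$. Condition (C3) makes explicit that the model under test is correct and sparse. For the model $\mathcal{E}^*$, whose coverage is at issue, it is automatic, since (C2) forces $|\mathcal{E}^*|\leq e_1$ for large $n$.

\section{Distributional calculations}\label{secCalc}

\subsection{Reduction to the residual sum of squares}

Let $\tv(Z,Z')$ denote the total variation distance between the laws of $Z$ and $Z'$. It is the supremum of $|\EE g(Z)-\EE g(Z')|$ over measurable $g$ with values in $[0,1]$, or equivalently over indicator functions.

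\begin{proposition}\label{propInv}
Let $s$ be a positive random variable with $(Y,s)$ independent of $L$. Then, for all $n$ and $k$,
\[
\tv\{R_n(s),R_n\}\leq\tv\{H_n(s),H_n\}.
\]
\end{proposition}

\begin{proof}
The vector $Q_i(s)$ is the direction of $U^\T Y/s+(U^\T L)C_i$, and $U^\T L$ has independent standard normal entries. Condition on $(Y,s)$, and apply an orthogonal map taking $U^\T Y/s$ to a non-negative multiple of the first coordinate vector. This changes neither the inner products in $R_n(s)$ nor the law of $U^\T L$. The conditional law of $R_n(s)$ therefore depends only on $\|U^\T Y\|/s$, that is, on $H_n(s)$. Thus for each Borel set $A$ there is a function $g_A$ with values in $[0,1]$, the same for every choice of $s$, such that $\pr\{R_n(s)\in A\}=\EE g_A\{H_n(s)\}$. Subtract the corresponding identity for $s=\sigma$.
\end{proof}

The bound does not involve $k$, and the replicates play no further part in the proof of the main result.

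\subsection{Distribution of the studentised sum of squares}

\begin{proposition}\label{propH}
Under {\rm(C1)--(C3)}, $\hat\sigma/\sigma=1+O_p(n^{-1/2})$ and
\[
H_n\rightarrow_d N(0,1),\qquad \hat H_n\rightarrow_d N\Bigl(0,\frac{1-\gamma}{\gamma}\Bigr).
\]
The first convergence holds in total variation, and so does the second if $\gamma<1$.
\end{proposition}

The proof is in Appendix \ref{appH}. To first order, $\sqrt{2m}\,H_n$ is the sum of the variables $\varepsilon_l^2-1$. Estimating $\sigma$ multiplies the first $N$ of them by $1-1/\gamma$, which for $\gamma=1/2$ is only a change of sign.

\section{Calibration of the Rayleigh test}

\subsection{Equivalence with the known-variance test}\label{secMain}

For $0<\gamma<1$, put $\omega=\{\gamma/(1-\gamma)\}^{1/2}$ and define $\check\sigma>0$ by
\begin{equation}\label{eqAdjust}
\frac{1}{\check\sigma^2}=\frac{\omega}{\hat\sigma^2}+\frac{(1-\omega)m}{\|U^\T Y\|^2},
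\end{equation}
taking $\check\sigma=\hat\sigma$ if the right-hand side is not positive. For $\gamma=1/2$ there is no adjustment: $\check\sigma=\hat\sigma$ and $R_n(\check\sigma)=\hat R_n$.

\begin{theorem}\label{thmMain}
Under {\rm(C1)--(C3)} with $0<\gamma<1$,
\[
\sup_{k\geq2}\,\tv\{R_n(\check\sigma),R_n\}\rightarrow0 .
\]
Hence, for any sequence $k=k_n\geq 2$,
\[
R_n(\check\sigma)\stackrel{d}{=}R_n+\Delta_n,\qquad \pr(\Delta_n\neq0)\rightarrow0,
\]
so that $\Delta_n=O_p(n^{-1/2})$. If $k\rightarrow\infty$, then $R_n(\check\sigma)\rightarrow_d N(0,1)$. In particular, \eqref{eqClaim} holds for $\gamma=1/2$.
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eqAdjust}, multiplied by $\|U^\T Y\|^2$, equals $m+\omega\sqrt{2m}\,\hat H_n$. This is positive with probability tending to one, and then $H_n(\check\sigma)=\omega\hat H_n$. By Proposition \ref{propH}, both $H_n(\check\sigma)$ and $H_n$ tend to $N(0,1)$ in total variation, and Proposition \ref{propInv} gives the first assertion. The second follows because two laws at total variation distance $\eta$ can be realised by variables that differ with probability $\eta$ (Lindvall, 1992, \S I.5). For the third, $R_n\rightarrow_d N(0,1)$ when $k\rightarrow\infty$, by the theorem of Paindaveine and Verdebout (2016) quoted in \S2.1; the first paragraph of Appendix \ref{appOther} checks that the $Q_i(\sigma)$ are independent and uniform.
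\end{proof}

\begin{remark}
Proposition \ref{propInv} uses only that the statistic is a function of the inner products of the directions. The total variation statement therefore holds for any such statistic. Like \eqref{eqClaim} itself, Theorem \ref{thmMain} allows an exceptional event of vanishing probability, and so gives no rate for the error in the size of the test.
\end{remark}

\subsection{The unadjusted statistic for a general fraction}\label{secOther}

Put $c=1-1/k$ and
\[
G_n=\frac{\|U^\T L\|_F^2-m(k-1)}{\sqrt{2m(k-1)}},
\]
where $\|\cdot\|_F$ is the Frobenius norm. This is a standardised $\chi^2$ variable, independent of $(Y,\hat\sigma)$.

The failure of \eqref{eqClaim} can be checked by hand when $k=2$. The replicates are then $Y\pm sL$, and for $s=\sigma$ or $s=\hat\sigma$,
\[
R_n(s)=\sqrt{\frac m2}\;\frac{\|U^\T Y\|^2-s^2\|U^\T L\|^2}{\|U^\T(Y+sL)\|\,\|U^\T(Y-sL)\|}
=\frac{H_n(s)-G_n}{2}\,\{1+o_p(1)\},
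\]
since the denominator is $2ms^2\{1+o_p(1)\}$. Take $N=n$, and let the true, tested and selected models all consist of an intercept. Every condition of BRT holds. Here $\|U^\T Y\|^2-(n-2)\hat\sigma^2$ is the sum of squares between the halves, distributed as $\sigma^2\chi^2_1$, so $\hat H_n\rightarrow_p0$. Thus $\hat R_n\rightarrow_d N(0,1/4)$, whereas $R_n\rightarrow_d N(0,1/2)$. The general result, proved in Appendix \ref{appOther}, is as follows.

\begin{theorem}\label{thmOther}
Under {\rm(C1)--(C3)} with $0<\gamma\leq1$, for any sequence $k=k_n\geq2$,
\begin{align}
R_n&=cH_n-(c/k)^{1/2}G_n+O_p(n^{-1/2}),\label{eqKnown}\\
\hat R_n&=R_n+c(\hat H_n-H_n)+O_p(n^{-1/2}).\label{eqEstimated}
\end{align}
If $c\rightarrow\kappa$, then
\begin{equation}\label{eqLimits}
R_n\rightarrow_d N(0,\kappa),\qquad \hat R_n\rightarrow_d N\bigl\{0,\;\kappa+\kappa^2(\gamma^{-1}-2)\bigr\}.
\end{equation}
Consequently, for $k=o(n^{3/2})$, statement \eqref{eqClaim} holds if and only if $\gamma=1/2$.
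\end{theorem}

The middle term of \eqref{eqEstimated} is of order one, and it is the term missed by BRT. They expand the marginal law of each coordinate of each studentised replicate, and then combine the expansions in inner products. Marginal laws do not determine those products. Even for fixed $s$, corresponding coordinates of two replicates have covariance $\sigma^2-s^2$. A discrepancy of order $n^{-1/2}$, summed over $m$ coordinates, is as large as the standard deviation of the inner product.

\section{Numerical comparisons}

Table \ref{tabSize} gives the limiting size of the test that rejects when $\hat R_n>1.645$. The entries are evaluated from \eqref{eqLimits}, not simulated. At $\gamma=0.6$ the test is asymptotically conservative, so the recommendation of BRT attains at least nominal coverage in the limit. For $\gamma<1/2$ and large $k$ it would not.

\begin{table}[ht]
\caption{Limiting size of the unadjusted test at nominal level $0.05$.}\label{tabSize}
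\begin{tabular}{|l|c|c|c|c|}
\hline
& $\gamma=0.4$ & $\gamma=0.5$ & $\gamma=0.6$ & $\gamma=1$\\
\hline
$k=2$ & 0.019 & 0.010 & 0.005 & 0.001\\
$k=8$ & 0.071 & 0.039 & 0.018 & 0.000\\
$k\rightarrow\infty$ & 0.090 & 0.050 & 0.022 & 0\\
\hline
\end{tabular}
\end{table}

The simulations of BRT show under-coverage at $k=8$, but they are far from this limit, since screening can use up 30 of the $N=60$ or $72$ degrees of freedom. As an informal comparison only, replace $\gamma$ in \eqref{eqLimits} by $\nu/m$, which is then $30/97$ or $42/117$. This gives coverage $0.97$--$0.98$ for $k=2$ and $0.89$--$0.91$ for $k=8$. Their Tables 2--4, in which the true model survives reduction with reported probability $1.00$, give $0.94$--$0.98$ and $0.85$--$0.92$.

\section{Closing discussion}

By Theorem \ref{thmMain} and \eqref{eqKnown}, $R_n(\check\sigma)/(1-1/k)^{1/2}$ is asymptotically standard normal for every $0<\gamma<1$, whether $k$ is fixed or grows. Correct asymptotic calibration thus needs no bound on the number of replicates.

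The proof of Proposition \ref{propInv} makes no use of the null hypothesis. Whatever the mean, the conditional law of $\hat R_n$ given the data is determined by $\hat H_n$. The co-sufficient test is therefore a randomised version of the ancillary test, and under the null model Theorem \ref{thmOther} shows that the two statistics merge as $k\rightarrow\infty$.

\appendix

\section{Proofs and derivations}

\subsection{Proof of Proposition \ref{propH}}\label{appH}

\begin{proof}
Put $t=\hat\sigma^2/\sigma^2$ and $V=\|U^\T\varepsilon\|^2$, so that $\hat H_n=(V/t-m)/\sqrt{2m}$. Let $A$ and $B$ be the sums of $\varepsilon_l^2-1$ over $l\leq N$ and $l>N$ respectively.

The variable $\|\varepsilon\|^2-V$ is $\chi^2_{d_\theta}$. Since $P_j$ is independent of $\varepsilon_{(j)}$, the variable $\|P_j\varepsilon_{(j)}\|^2$ is $\chi^2_{e_j}$. All three have variance $o(n)$, and so are within $o_p(n^{1/2})$ of their means. On the event in (C2), $\nu t=\sum_j(\|\varepsilon_{(j)}\|^2-\|P_j\varepsilon_{(j)}\|^2)$. Hence
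\[
V-m=A+B+o_p(n^{1/2}),\qquad \nu(t-1)=A+o_p(n^{1/2}).
\]
It follows that $t=1+O_p(n^{-1/2})$ and, as $m/\nu\rightarrow1/\gamma$,
\[
\hat H_n=\frac{V-m-m(t-1)}{t\sqrt{2m}}=\frac{(1-1/\gamma)A+B}{\sqrt{2n}}+o_p(1).
\]
The sums $A$ and $B$ are independent, so the limit is normal with mean zero and variance $(1-1/\gamma)^2\gamma+1-\gamma=(1-\gamma)/\gamma$.

Now let $\gamma<1$. The vectors in $\mathcal{X}^\perp$ whose first $N$ coordinates vanish form a subspace of dimension $f\geq m-N$, so $\liminf f/m>0$. Let $V_0\sim\chi^2_f$ be the squared length of the projection of $\varepsilon$ onto it. The pair $(V-V_0,t)$ depends on $\varepsilon$ only through the complementary projection, and is thus independent of $V_0$. Conditioning on this pair and using $|\EE e^{ivV_0}|=(1+4v^2)^{-f/4}$ gives, for $f\geq4$,
\[
\bigl|\EE\bigl(e^{iu\hat H_n}\mathbf{1}_{\{t\leq2\}}\bigr)\bigr|\leq\Bigl(1+\frac{u^2}{2m}\Bigr)^{-f/4}\leq\Bigl(1+\frac{fu^2}{8m}\Bigr)^{-1}.
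\]
For large $n$ these transforms have a common integrable bound. They converge pointwise to the normal characteristic function, because $\pr(t>2)\rightarrow0$. By Fourier inversion and dominated convergence, the measures $\pr(\hat H_n\in\cdot\,,\,t\leq2)$ have densities converging pointwise to the normal density. Scheff\'e's lemma gives convergence in total variation. The same argument with $t=1$ and $V_0=V$ applies to the standardised $\chi^2_m$ variable $H_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thmOther}}\label{appOther}

\begin{proof}
Let $z_i=U^\T(Y+\sigma LC_i)/(\sigma\sqrt{km})$. These are the columns of $m^{-1/2}U^\T[\varepsilon\;L]\,\Omega$. Since $\Omega$ is orthogonal, they are independent $N(0,I_m/m)$ vectors, and
\[
w:=k^{-1/2}\sum_i z_i=m^{-1/2}U^\T\varepsilon,\qquad \sum_i\|z_i\|^2=\|w\|^2+\|U^\T L\|_F^2/m .
\]
Write $z_i=r_iQ_i$ with $Q_i=Q_i(\sigma)$. The directions are uniform, $mr_i^2\sim\chi^2_m$, and all lengths and directions are independent.

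\emph{Known variance.} The products $\langle Q_i,Q_j\rangle$, $i<j$, are uncorrelated, with mean zero and variance $1/m$. Thus $\EE R_n^2=c$. By the last display,
\[
T_n:=\frac{\sqrt{2m}}{k}\sum_{i<j}\langle z_i,z_j\rangle=\sqrt{\frac m2}\Bigl(\|w\|^2-\frac1k\sum_i\|z_i\|^2\Bigr)=cH_n-(c/k)^{1/2}G_n .
\]
Since $|x-1|\leq|x^2-1|$ for $x\geq0$,
\[
\EE(T_n-R_n)^2=c\,\EE(r_1r_2-1)^2\leq\EE(r_1^2r_2^2-1)^2=(1+2/m)^2-1 .
\]
This proves \eqref{eqKnown}.

\emph{Estimated variance.} Let $\delta=\sigma/\hat\sigma-1=O_p(n^{-1/2})$. The vector $Y+\hat\sigma LC_i$ is a positive multiple of $(1+\delta)Y+\sigma LC_i$, so $Q_i(\hat\sigma)$ is the direction of $Q_i+x_i$, where $x_i=\delta w/(k^{1/2}r_i)$.

For a unit vector $q$, let $\rho=\|q+x\|>0$ and $q'=(q+x)/\rho$. Then $|1-\rho|\leq\|x\|$ and $q'-q=x+(1-\rho)q'$, whence $\|q'-q\|\leq2\|x\|$. Expanding $\rho^2$ shows that
\begin{equation}\label{eqTaylor}
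q'-q-(I-qq^\T)x=(1-\rho)(q'-q)-\tfrac12\{\|x\|^2-(1-\rho)^2\}q,
\end{equation}
which has norm at most $3\|x\|^2$.

Put $S=k^{-1/2}\sum_iQ_i$ and $\hat S=k^{-1/2}\sum_iQ_i(\hat\sigma)$. Then $R_n=(m/2)^{1/2}(\|S\|^2-1)$, and likewise for $\hat R_n$ and $\hat S$. Both $\|S\|^2$ and $\|w\|^2$ are $1+O_p(n^{-1/2})$. Moreover,
\[
\EE r_i^{-2}=\frac{m}{m-2},\qquad \EE\|w-S\|^2=\EE(r_i-1)^2\leq\frac2m,\qquad \EE|r_i^{-1}-1|\leq\Bigl(\frac{2}{m-2}\Bigr)^{1/2},
\]
the last by the Cauchy--Schwarz inequality. These bounds are free of $k$, so Markov's inequality controls averages over $i$ for any sequence $k$. Apply \eqref{eqTaylor} to each pair $(Q_i,x_i)$ and sum. The remainder has norm at most $3\delta^2\|w\|^2k^{-1}\sum_ir_i^{-2}$, and so, with errors measured in norm,
\[
\hat S-S=\frac{\delta}{k}\sum_i r_i^{-1}(I-Q_iQ_i^\T)w+O_p(n^{-1})=\frac{\delta}{k}\sum_i(I-Q_iQ_i^\T)S+O_p(n^{-1}).
\]
Each $\langle S,Q_i\rangle$ has mean $k^{-1/2}$ and variance $c/m$, so $\EE|\langle S,Q_i\rangle^2-1/k|\leq3m^{-1/2}$. Therefore
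\[
\|\hat S\|^2-\|S\|^2=2\delta\Bigl(\|S\|^2-\frac1k\sum_i\langle S,Q_i\rangle^2\Bigr)+O_p(n^{-1})=2c\delta+O_p(n^{-1}),
\]
that is, $\hat R_n-R_n=c\sqrt{2m}\,\delta+O_p(n^{-1/2})$. Also
\[
\hat H_n-H_n=(m/2)^{1/2}\|w\|^2(2\delta+\delta^2)=\sqrt{2m}\,\delta+O_p(n^{-1/2}),
\]
and \eqref{eqEstimated} follows.

\emph{Limits.} The variable $G_n$ is asymptotically standard normal and independent of $(H_n,\hat H_n)$, and $c/k=c(1-c)$. By \eqref{eqKnown}, \eqref{eqEstimated} and Proposition \ref{propH}, $R_n$ and $\hat R_n$ have centred normal limits with variances $\kappa^2+\kappa(1-\kappa)$ and $\kappa^2(1-\gamma)/\gamma+\kappa(1-\kappa)$. This is \eqref{eqLimits}. If $k=o(n^{3/2})$, the remainder in \eqref{eqClaim} is $o_p(1)$. Along a subsequence on which $c\rightarrow\kappa\in[1/2,1]$, statement \eqref{eqClaim} then forces the two variances to agree, so $\gamma=1/2$. The converse is Theorem \ref{thmMain}.
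\end{proof}

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Battey, H., Garc\'ia Rasines, D. and Tang, Y. (2025). Post-reduction inference for confidence sets of models. arXiv:2507.10373.

Battey, H. and Reid, N. (2026). Induced replication and the assessment of models. arXiv:2603.27718.

Cox, D. R. and Battey, H. S. (2017). Large numbers of explanatory variables, a semi-descriptive analysis. \emph{Proc. Natl. Acad. Sci. USA}, 114, 8592--8595.

Cutting, C., Paindaveine, D. and Verdebout, T. (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. \emph{Ann. Statist.}, 45, 1024--1058.

Durbin, J. (1973). \emph{Distribution Theory for Tests Based on the Sample Distribution Function}. SIAM, Philadelphia.

Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. \emph{J. R. Statist. Soc. B}, 74, 37--65.

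Hivert, B., Agniel, D., Thi\'ebaut, R. and Hejblum, B. P. (2024). Practical limitations for real-life application of data fission and data thinning in post-clustering differential analysis. arXiv:2405.13591.

Lindvall, T. (1992). \emph{Lectures on the Coupling Method}. Wiley, New York.

Neufeld, A., Dharamshi, A., Gao, L. L. and Witten, D. (2024). Data thinning for convolution-closed distributions. \emph{J. Mach. Learn. Res.}, 25. arXiv:2301.07276.

Paindaveine, D. and Verdebout, T. (2016). On high-dimensional sign tests. \emph{Bernoulli}, 22, 1745--1769.

Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Ann. Statist.}, 10, 475--478.

Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. \emph{Ann. Statist.}, 10, 462--474.

Rao, K. C. (1972). The Kolmogoroff, Cram\'er--von Mises, chi-square statistics for goodness-of-fit tests in the parametric case (abstract). \emph{Bull. Inst. Math. Statist.}, 1, 87.

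Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika}, 110, 597--614.

Stephens, M. A. (1978). On the half-sample method for goodness-of-fit. \emph{J. R. Statist. Soc. B}, 40, 64--70.

\endgroup

\end{document}
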